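# Polynomial games with independent Gaussian coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**—We describe the solution of a typical zero-sum polynomial game of large degree. The game is played on $[-1,1]^2$, its payoff has degree $n$ in each variable, and its coefficients in the monomial basis are independent standard Gaussians. We show that, with probability tending to one, every optimal strategy has $(\kappa+o(1))\log n$ atoms, whose distances to $\pm1$ are equidistributed on a logarithmic scale. In addition, if $v$ is the value, then $\operatorname{sgn}(v)\log(1+|v|)/\sqrt{\log n}$ converges in law to a nondegenerate centered Gaussian. The constant $\kappa>0$ and the limiting variance are obtained as limits, not in closed form.

## I. INTRODUCTION

Polynomial games, introduced by Dresher, Karlin and Shapley [9], are zero-sum games on a square with a polynomial payoff. Their solutions can be very intricate, and Karlin [14] doubted that in large degree they could be either calculated or described qualitatively. Parrilo [16] answered the first doubt by reducing these games to a semidefinite program over the cone of moments.

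This paper takes up the second. Any pair of finitely supported measures is the unique solution of some polynomial game [10], so no description can cover all games. We therefore ask what the solution looks like when the coefficients are chosen at random.

For independent standard Gaussian coefficients and degree $n$ in both variables, we give two answers. Each player mixes about $\kappa\log n$ actions, and the numbers $\log(1/(1-|x|))$ attached to these actions spread uniformly over $[0,\log n]$ (Theorem 4.6). The value has the form $\pm\exp(|X|\sqrt{\log n})$, where $X$ is asymptotically Gaussian (Theorem 3.3). Thus, although the distribution favors neither player, a typical game is very unfair.

Both results come from a simpler problem, the projection of white noise onto the moment cone. Section II defines the model, reviews earlier work and analyzes this projection. Section III treats the value, and Section IV the optimal strategies. We close with some open questions.

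## II. RANDOM POLYNOMIAL GAMES

### A. Problem setup

Player 1 chooses $x\in[-1,1]$, Player 2 chooses $y\in[-1,1]$, and Player 1 receives
$$P(x,y)=\sum_{i,j=0}^n G_{ij}x^iy^j=\gamma(x)^TG\gamma(y),\qquad \gamma(x)=(1,x,\dots,x^n)^T, \tag{1}$$
where the $G_{ij}$ are independent standard Gaussians.

Let $\mathcal M\subset\mathbb R^{n+1}$ be the cone of moment vectors of nonnegative measures on $[-1,1]$. Put $e=\gamma(0)$, so that $\langle e,\nu\rangle$ is the total mass. The value is $v=\max_\nu\min_\mu\nu^TG\mu$, over vectors of mass one in $\mathcal M$. The substitution $G\mapsto-G^T$ exchanges the players and preserves the law of $G$.

There are always optimal strategies with at most $n+1$ atoms [9]. In the worst case, linearly many are needed.

*Example 2.1:* Take the payoff $\sum_{j=1}^nT_j(x)T_j(y)$, with $T_j$ the Chebyshev polynomials. The arcsine law guarantees zero to either player. Against an optimal strategy, the opponent faces a polynomial of one sign with arcsine mean zero, which must vanish. Hence every optimal strategy has the first $n$ moments of the arcsine law. It has more than $n/2$ atoms, since otherwise it would annihilate a nonzero square of degree at most $n$.

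Throughout, $n$ is large, $L=\log n$, and $g$ is a standard Gaussian vector in $\mathbb R^{n+1}$. The letters $c,C$ denote positive constants independent of $n$. We often use Gaussian concentration: a $\lambda$-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$.

For a closed convex cone $\mathcal K$, every vector is uniquely an orthogonal sum $a=\Pi_{\mathcal K}a+a^\circ$ of a vector in $\mathcal K$ and a vector in the polar cone. The projection $\Pi_{\mathcal K}$ is 1-Lipschitz and is the gradient of $\frac12|\Pi_{\mathcal K}a|^2$. It maximizes $F_a(\xi)=2\langle a,\xi\rangle-|\xi|^2$ over $\mathcal K$, with maximum $|\Pi_{\mathcal K}a|^2$, and
$$|\xi-\Pi_{\mathcal K}a|^2\le|\Pi_{\mathcal K}a|^2-F_a(\xi)\qquad(\xi\in\mathcal K). \tag{2}$$
We write $\Pi=\Pi_{\mathcal M}$.

### B. Earlier results and approaches

The closest work concerns random matrix games. Cover [7] found the probability that the value is positive. Berg and Engel [4] studied optimal strategies by the replica method, and Brandl [5] found the law of the support in symmetric games. Cosson and Massoulié [6] studied the value through Gaussian comparison and convex geometry. Zhou [18] proved that in an $n\times n$ game with i.i.d. symmetric entries of unit variance, the supports have size about $n/2$ and the value is asymptotically Gaussian on the scale $\pi/(2n)$. In all these games the strategy cone is an orthant. We know of no corresponding results for polynomial games.

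A polynomial with i.i.d. Gaussian coefficients has logarithmically many real zeros [13]. This does not bound the number of atoms, because the polynomial a player faces is selected by an opponent who knows $G$. We do borrow from that subject the change of variables leading to a stationary process with covariance $\operatorname{sech}$; see [8]. Logarithmic support bounds also occur for maximum likelihood estimates of mixtures [17].

Our geometric tools come from the theory of conic intrinsic volumes [3], [11], [15]. Lemma 3.1 is essentially known, and follows the treatment of biconic feasibility in [2]. Proposition 4.2 is in the spirit of [1], where the rank of the solution of a random semidefinite program is expressed through curvature measures.

### C. The moment curve in hyperbolic coordinates

Put $h=\lfloor L/2\rfloor$ and, for $s\in[-\infty,\infty]$,
$$u(s)=\frac{\gamma(\tanh s)}{\cosh(\min(|s|,h))},\qquad Y_\xi(s)=\langle\xi,u(s)\rangle .$$
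These vectors generate $\mathcal M$, and $u(0)=e$.

The *windows* are the intervals $[w,w+1)$ for integers $-h\le w<h$, together with $[-\infty,-h)$ and $[h,\infty]$, which have indices $-h-1$ and $h$. There are $L+O(1)$ of them. The *bulk* is the interval $|s|\le L/2-2\log L$. Let $M_w$ be the supremum of $|Y_g|$ over window $w$.

*Lemma 2.2:* The following hold, also for the closures of the windows.

(i) If $s,t$ lie in windows $w,w'$, then $0\le\langle u(s),u(t)\rangle\le Ce^{-|w-w'|}$. If $w=w'$, the inner product is at least $c$.

(ii) In the bulk, $\langle u(s),u(t)\rangle-\operatorname{sech}(s-t)$ and its derivatives of any fixed order are $O(e^{-L^3})$.

(iii) The image under $u$ of each window has length at most $C$. Consequently each moment of $M_w$ is bounded uniformly in $w$ and $n$.

(iv) We have $\sum_w\sup_wY_\xi^2\le C|\xi|^2$ for all $\xi$. For any set $\mathcal W$ of windows and $t>0$, with probability at least $1-e^{-t}$,
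$$\textstyle\sum_{w\in\mathcal W}M_w^2\le C(|\mathcal W|+t).$$

*Proof:* Let $x=\tanh s$ and $y=\tanh t$. If $xy<0$, then $\sum_{i\le n}(xy)^i\in[0,1]$. Otherwise this sum is comparable to $\min(n,1/(1-xy))$, hence to $e^{2\min(|w|,|w'|)}$. The normalizing factors are comparable to $e^{|w|}$ and $e^{|w'|}$, which gives (i).

In the bulk the inner product equals $\operatorname{sech}(s-t)(1-(xy)^{n+1})$, and $|x|^n\le e^{-L^4}$. This gives (ii).

On $[-h,h]$, $u$ is a truncation of the curve $\operatorname{sech}(s)(\tanh^is)_{i\ge0}$ in $\ell^2$, which has unit speed. In an end window, $x$ ranges over an interval of length $O(1/n)$, while $|\gamma'|\le n^{3/2}$ and $\cosh h\ge c\sqrt n$. This bounds the lengths. Since $M_w$ is at most one value of $|Y_g|$ plus the variation of $Y_g$, (iii) follows.

By (i), choosing one point in each window gives a Gram matrix of bounded operator norm. This proves the first part of (iv). It also shows that $(\sum_{\mathcal W}M_w^2)^{1/2}$ is $C$-Lipschitz in $g$, so concentration gives the second part. ∎

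### D. Projecting white noise

For a union $I$ of $|I|$ windows, let $\Pi_I$ be the projection onto the closed convex cone generated by $u(I)$. Write $\Pi_Ia=\int u\,dm$, with $m\ge0$ a measure on $\bar I$. The function $Y_{a^\circ}$ is nonpositive on $\bar I$ and vanishes $m$-almost everywhere. So if $m$ charges window $w$, some $s$ in that window satisfies $c\,m(w)\le Y_{\Pi_Ia}(s)=Y_a(s)$. For $a=g+ke$ this gives
$$m(w)\le C\big(M_w+\max(k,0)e^{-|w|}\big). \tag{3}$$
By Lemma 2.2(i) we also have $|\int u\,dm|^2\le C\sum_wm(w)^2$ for every $m\ge0$.

For $\rho\in[0,1]$ let $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$, with $g'$ an independent copy of $g$. Define
$$Q_\rho(I)=E\langle\Pi_Ig,\Pi_Ig_\rho\rangle .$$
By (3), $0\le Q_\rho(I)\le C|I|$. A *block* is a union of consecutive windows.

*Lemma 2.3:* If $I$ is partitioned into blocks $B_1,\dots,B_q$, then each of
$$E\sum_{i\ne j}\langle\Pi_{B_i}g,\Pi_{B_j}g_\rho\rangle,\qquad \sum_iQ_1(B_i)-Q_1(I),\qquad E\Big|\Pi_Ig-\sum_i\Pi_{B_i}g\Big|^2$$
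lies between $0$ and $Cq$.

*Proof:* The first bound follows from (3) and Lemma 2.2, since $\sum_{w\in B,\,w'\notin B}e^{-|w-w'|}\le C$ for every block $B$.

All inner products between the cones are nonnegative, so $F_g(\sum\xi_i)\le\sum F_g(\xi_i)$ when $\xi_i$ lies in the cone of $B_i$. Hence
$$F_g\Big(\sum_i\Pi_{B_i}g\Big)\le|\Pi_Ig|^2\le\sum_i|\Pi_{B_i}g|^2 .$$
The outer terms differ by $\sum_{i\ne j}\langle\Pi_{B_i}g,\Pi_{B_j}g\rangle$. Together with (2), this gives the other two bounds. ∎

Blocks of a fixed length $B$ have a *local limit*. Choose one such block in the bulk for each $n$, and translate it to $[0,B]$. By Lemma 2.2(ii), $Y_g$ converges in law, in the uniform norm, to the stationary Gaussian process $Z$ with covariance $\operatorname{sech}(s-t)$. The functional
$$2\int Z\,dm-\iint\operatorname{sech}(s-t)\,dm\,dm$$
has a unique maximizer among nonnegative measures on $[0,B]$, because $\operatorname{sech}$ has a positive Fourier transform.

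By (3) and weak compactness, the measures representing the projections converge in law to this maximizer. The same holds jointly for $g$ and $g_\rho$. The limit does not depend on the chosen blocks, and the masses have bounded moments.

*Lemma 2.4:* There is a bounded function $\theta(\rho)$, with $\theta(1)\ge\theta(0)>0$, such that $Q_\rho(I)/|I|\to\theta(\rho)$ whenever $I=I(n)$ is a union of at most two blocks and $|I|/\log L\to\infty$.

*Proof:* Partition $I$ into bulk blocks of length $B$ and $O(B+\log L)$ single windows. Lemma 2.3 and Cauchy–Schwarz give $Q_\rho(I)=\sum Q_\rho(B_i)+O(\sqrt{q|I|})$. By the local limit, $Q_\rho(B_i)/B$ tends to some $\theta_B(\rho)$, uniformly over bulk blocks. Thus
$$\limsup_n\big|Q_\rho(I)/|I|-\theta_B(\rho)\big|\le C/\sqrt B .$$
So $\theta_B(\rho)$ is Cauchy in $B$, and its limit has the required property.

For positivity, choose a point $s_w$ in each window and let $z=\sum u(s_w)$. Then $|z|\le C\sqrt L$. Since $Y_{\Pi g}\ge\max(Y_g,0)$, we have $\langle E\Pi g,z\rangle\ge cL$. Hence $E|\Pi g|^2\ge|E\Pi g|^2\ge cL$. ∎

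We put $\theta=\theta(1)$. We will also use the unit vector $\zeta=z/|z|$, which satisfies $Y_\zeta\ge c/\sqrt L$ everywhere.

## III. THE VALUE OF THE GAME

### A. Which player wins

The intrinsic volumes of a closed convex cone $\mathcal K\subset\mathbb R^d$ are the probabilities of a random variable $V(\mathcal K)\in\{0,\dots,d\}$. For polyhedral $\mathcal K$, it is the dimension of the smallest face containing $\Pi_{\mathcal K}g$. Different occurrences of $V$ in one event are taken to be independent. We use the following published facts.

- **(V1)** $W=|\Pi_{\mathcal K}g|^2$ is distributed as a chi-square variable with $V(\mathcal K)$ degrees of freedom [15].
- **(V2)** In law, $V(\mathcal K^*)=d-V(\mathcal K)$ for the dual cone, and $V(\mathcal K\times\mathcal K')=V(\mathcal K)+V(\mathcal K')$ [3].
- **(V3)** If $\mathcal K$ is not a subspace and $U$ is a uniform orthogonal matrix, then $\Pr(\mathcal K\cap U\mathcal K'\ne\{0\})=2\Pr(V(\mathcal K)+V(\mathcal K')-d\in\{1,3,\dots\})$ [3].
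- **(V4)** If $\mathcal K$ is not a subspace and $0\le j<d$, then $\Pr(V>j)\le2\Pr(V-j\in\{1,3,\dots\})\le\Pr(V\ge j)$ [3].
- **(V5)** The total variation distance from $W$ to the Gaussian with the same mean and variance is at most $C\sqrt{EW}/\operatorname{Var}W$, with $C$ absolute [11].

*Lemma 3.1:* Let $\mathcal K,\mathcal K'\subset\mathbb R^{n+1}$ be nonzero pointed closed convex cones. The probability that some nonzero $\nu\in\mathcal K$ satisfies $\nu^TG\mu\ge0$ for all $\mu\in\mathcal K'$ lies between $\Pr(V(\mathcal K)>V(\mathcal K'))$ and $\Pr(V(\mathcal K)\ge V(\mathcal K'))$.

*Proof:* Almost surely $G$ is invertible, and the preimage of a fixed subspace under $G^T$ is uniformly distributed. Applying (V3) against subspaces of every dimension shows that $V(G^T\mathcal K)$, averaged over $G$, has the law of $V(\mathcal K)$.

The event says that $G^T\mathcal K$ meets $\mathcal K'^*$ nontrivially. The law of $G^T\mathcal K$ is orthogonally invariant, so by (V2) and (V3) its probability is $2\Pr(V(\mathcal K)-V(\mathcal K')\in\{1,3,\dots\})$. Now apply (V4) to $\mathcal K\times\mathcal K'^*$. ∎

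For an integer $0\le\ell<h$, let $\mathcal M_\ell$ be the cone generated by the $u(s)$ with $|s|\ge\ell$.

*Lemma 3.2:* The number $\tau^2=4\int_0^1\theta(\rho)\,d\rho-2\theta$ is positive. If $\ell=0$, or if $\ell/\sqrt L\to\lambda\in(0,\infty)$, then
$$\frac{V(\mathcal M_\ell)-EV(\mathcal M)}{\sqrt L}\Rightarrow\mathcal N(-2\theta\lambda,\tau^2),$$
with $\lambda=0$ in the first case.

*Proof:* By (V1), $EV=EW$ and $\operatorname{Var}V=\operatorname{Var}W-2EW$. The Gaussian covariance identity gives
$$\operatorname{Var}W=\int_0^1E\langle\nabla W(g),\nabla W(g_\rho)\rangle\,d\rho=4\int_0^1Q_\rho\,d\rho .$$
So for $\mathcal M_\ell$, Lemma 2.4 yields $EV/L\to\theta$ and $\operatorname{Var}V/L\to\tau^2$.

We claim that $\operatorname{Var}V(\mathcal K)\ge|E\Pi_{\mathcal K}g|^2$ for every closed convex cone. Both sides are expressed through $\Pi_{\mathcal K}$, so by approximation we may take $\mathcal K$ polyhedral. Given the face containing $\Pi_{\mathcal K}g$, the length of this vector has law $\chi_V$ and is independent of its direction and of $g^\circ$. Since $E\chi_j^3=(j+1)E\chi_j$, we get $E[(W-V)g]=E\Pi_{\mathcal K}g$. Integration by parts gives $E[Wg]=2E\Pi_{\mathcal K}g$. Hence $E[Vg]=E\Pi_{\mathcal K}g$, and the claim is Bessel's inequality. Therefore $\tau^2\ge\theta(0)>0$.

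By (V5), $(W-EW)/\sqrt L\Rightarrow\mathcal N(0,\tau^2+2\theta)$. Since $V/L\to\theta$ in probability, conditioning on $V$ in (V1) gives
$$Ee^{it(W-EW)/\sqrt L}=e^{-\theta t^2}Ee^{it(V-EV)/\sqrt L}+o(1).$$
Thus $(V-EV)/\sqrt L\Rightarrow\mathcal N(0,\tau^2)$. Finally, Lemmas 2.3 and 2.4 give
$$EV(\mathcal M)-EV(\mathcal M_\ell)=Q_1([-\ell,\ell))+O(1)=2\theta\ell+o(\sqrt L).$$ ∎

### B. The limit law

The payoffs of an action $\tanh s$ are magnified by a factor of about $e^{|s|}$. The next proof shows that the size of the value is governed by how many central windows the winner can give up and still win.

*Theorem 3.3:* For the Gaussian game (1), as $n\to\infty$,
$$\frac{\operatorname{sgn}(v)\log(1+|v|)}{\sqrt{\log n}}\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{\tau^2}{2\theta^2}\in(0,\infty).$$

*Proof:* Let $\ell/\sqrt L\to\lambda>0$. Let $\mathcal A$ be the set of matrices for which the event in Lemma 3.1 holds with $\mathcal K=\mathcal M_\ell$ and $\mathcal K'=\mathcal M$. By Lemmas 3.1 and 3.2,
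$$\Pr(G\in\mathcal A)\to\Pr(\mathcal N(0,\sigma^2)>\lambda).$$
The laws of $G_\pm=G\pm L^{-1}\zeta\zeta^T$ are within $1/L$ of that of $G$ in total variation. The perturbation changes every $u(s)^TGu(t)$ by at least $cL^{-2}$.

Suppose $G_-\in\mathcal A$. Write the witness as $\nu=\int u\,dm$, with $m$ a probability measure on $|s|\ge\ell$. Then $\nu^TG\gamma(y)\ge cL^{-2}$ for all $y$, while $\langle e,\nu\rangle\le2e^{-\ell}$. Hence $v\ge e^\ell L^{-3}$.

For the converse, the supremum of $|u(s)^TGu(t)|$ over a pair of windows has bounded mean. This follows by integrating the first and mixed derivatives and using Lemma 2.2(iii). So with probability $1-O(1/L)$ the global supremum is at most $L^3$.

Assume this, and suppose $v\ge e^\ell L^9$. Rescale an optimal vector of Player 1 as $\nu=\int u\,dm$ with $m$ a probability measure. Then
$$\nu^TGu(t)\ge v\langle e,\nu\rangle\langle e,u(t)\rangle\ge0\quad\text{for all }t.$$
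Taking $t=0$ gives $\langle e,\nu\rangle\le L^3/v$, so $m((-\ell,\ell))\le e^\ell\langle e,\nu\rangle\le L^{-6}$. Deleting this part of $m$ changes each $\nu^TGu(t)$ by at most $L^{-3}$. Therefore $G_+\in\mathcal A$.

We have shown that
$$\Pr(v\ge e^\ell L^9)-o(1)\le\Pr(G\in\mathcal A)\le\Pr(v\ge e^\ell L^{-3})+o(1).$$
Since $\log L=o(\sqrt L)$, this identifies the positive tail. The negative tail follows by symmetry. ∎

## IV. THE OPTIMAL STRATEGIES

### A. From equilibria to projections

In this subsection, optimal moment vectors $\nu,\mu$ are scaled to unit Euclidean length. Put
$$\alpha=\langle e,\nu\rangle,\qquad\beta=\langle e,\mu\rangle,\qquad T=\exp(L^{0.6}),\qquad\Omega=L^{0.4}.$$

*Lemma 4.1:* With probability tending to one, all optimal pairs satisfy
$$|v|\le T,\qquad v\alpha\le\Omega,\qquad-v\beta\le\Omega. \tag{4}$$

*Proof:* The first bound follows from Theorem 3.3, and the other two are symmetric. If $v\alpha>\Omega$, then
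$$X=\max_\nu\min_\mu\big(\nu^TG\mu-\Omega\langle e,\mu\rangle\big)\ge0,$$
where both variables range over the unit vectors of $\mathcal M$. Gordon's comparison inequality [12] gives
$$EX\le E\max_\nu\langle g,\nu\rangle-E\max_\mu\langle g+\Omega e,\mu\rangle .$$

Let $W=|\Pi g|^2$. The first maximum is at most $\sqrt W$. Taking $\mu$ proportional to $\Pi g+\Omega e$ shows that the second is at least $\sqrt{W+\Omega^2}+\langle g^\circ,e\rangle$. By (3), $E\langle g^\circ,e\rangle=-E\langle\Pi g,e\rangle\ge-C$.

The function $\sqrt{W+\Omega^2}-\sqrt W$ is convex and decreasing in $W$, and $EW\le CL$. Hence $EX\le C-cL^{0.3}$. Since $X$ is 1-Lipschitz in $G$, it is negative with probability tending to one. ∎

Call an integer $k$ *admissible* if $-T-1\le k\le\Omega+1$.

*Proposition 4.2:* Let $\mathcal E\subset\mathcal M\setminus\{0\}$ be a Borel set invariant under positive scaling. The probability that some optimal pair satisfies (4) and $\nu\in\mathcal E$ is at most
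$$e^{CL^{0.8}}\max_{k\text{ admissible}}\Pr\big(\Pi(g+ke)\in\mathcal E\big)^{1/2}.$$

*Proof:* We parametrize games by their solutions and apply the area formula.

*Step 1: the parametrization.* Let $A=G-vee^T$. Optimality says that $A\mu$ and $-A^T\nu$ lie in the polar of $\mathcal M$ and are orthogonal to $\nu$ and $\mu$, respectively. So for any $r,r'>0$, the vectors $a=r\nu+A\mu$ and $b=r'\mu-A^T\nu$ satisfy $\Pi a=r\nu$ and $\Pi b=r'\mu$. Moreover,
$$G=vee^T+a^\circ\mu^T-\nu b^{\circ T}+A',\qquad A'\in\nu^\perp\otimes\mu^\perp .$$

Read this as a map $(a,b,v,A')\mapsto(G,r,r')$, defined whenever $\Pi a$ and $\Pi b$ are nonzero. The vectors $\nu,\mu$ lie in an open hemisphere, so we may express $A'$ in orthonormal frames depending smoothly on them. The map is then locally Lipschitz, between spaces of dimension $(n+1)^2+2$.

*Step 2: its Jacobian.* Almost everywhere, $D\Pi(a)$ is symmetric with eigenvalues in $[0,1]$. It fixes $\nu$ and annihilates $a^\circ$. Let $\Lambda$ be its restriction to $\nu^\perp$, and define $\Lambda'$ likewise from $b$. Then
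$$dr=\langle\nu,da\rangle,\qquad d\nu=\Lambda\,da_\perp/r,\qquad da^\circ=(I-\Lambda)\,da_\perp,$$
and similarly for $b$. Differentiating $A\mu=a^\circ$ and $-A^T\nu=b^\circ$ gives
$$\begin{bmatrix}dA\,\mu\\-dA^T\nu\end{bmatrix}=\begin{bmatrix}I-\Lambda&-A'\Lambda'/r'\\A'^T\Lambda/r&I-\Lambda'\end{bmatrix}\begin{bmatrix}da_\perp\\db_\perp\end{bmatrix}.$$
In particular $\nu^TdA\,\mu=0$, so $\nu^TdG\,\mu=\alpha\beta\,dv$. Variations of $A'$ fill the remaining component of $G$ isometrically. The Jacobian is therefore $\alpha\beta$ times the determinant of the displayed block matrix.

In eigenbases of $\Lambda,\Lambda'$, with eigenvalues $p_i,p_i'$, expansion by columns shows that this determinant is
$$\sum_{|S|=|S'|}\frac{\det(A'_{S,S'})^2}{(rr')^{|S|}}\prod_{i\in S}p_i\prod_{i\notin S}(1-p_i)\prod_{i\in S'}p'_i\prod_{i\notin S'}(1-p'_i).$$

*Step 3: integrating out $A'$.* With $\omega=v\alpha\beta$,
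$$\|G\|_F^2=|a^\circ+v\beta e|^2+|b^\circ-v\alpha e|^2-\omega^2+\|A'+R\|_F^2,$$
where $R$ has rank at most one and norm at most $|v|$. For $j\ge1$, shifting a standard Gaussian $j\times j$ matrix by a rank-one matrix of norm $t$ gives expected squared determinant $j!+t^2(j-1)!$. This is seen by rotating the shift into one entry.

Let $\pi_j(a)$ be the coefficient of $z^j$ in $\det(I-\Lambda+z\Lambda)$. These coefficients are nonnegative and sum to one. Apply the area formula with $r,r'\in[1,2]$. The probability in question is at most
$$\frac{C}{(2\pi)^{n+1}}\sum_j\int\mathbf 1\,(1+v^2)\frac{j!\,\pi_j(a)\pi_j(b)}{(rr')^j}\,e^{(\omega^2-|a^\circ+v\beta e|^2-|b^\circ-v\alpha e|^2)/2}\,da\,db\,dv, \tag{5}$$
where $\mathbf 1$ imposes (4) and $\nu\in\mathcal E$, and the integral is over $r,r'\in[1,2]$.

*Step 4: changing the radii.* The map $a\mapsto t\Pi a+a^\circ$ has Jacobian $t\prod(tp_i+1-p_i)$ and replaces $p_i$ by $tp_i/(tp_i+1-p_i)$. It therefore scales the measure $\pi_j(a)\,da$ by $t^{j+1}$. So this measure is the product of $r^jdr$ and a measure in $(\nu,a^\circ)$. Consequently, in the $j$th term of (5) we may replace $[1,2]$ by $[\sqrt j,\sqrt j+1]$.

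On that interval, $r^je^{-r^2/2}$ is within a constant factor of its maximum. Stirling's formula gives
$$j!\,(rr')^{-j}\le C(1+r)e^{-(r^2+r'^2)/2}.$$
We also have $|r-r'|\le1$, and
$$r^2+|a^\circ+v\beta e|^2=|a+v\beta e|^2-2r\omega,\qquad r'^2+|b^\circ-v\alpha e|^2=|b-v\alpha e|^2+2r'\omega .$$
With $\varphi$ the standard Gaussian density, (5) is therefore at most
$$C\int\mathbf 1\,(1+v^2)(1+|\Pi a|)\,e^{\omega^2/2+|\omega|}\varphi(a+v\beta e)\varphi(b-v\alpha e)\,da\,db\,dv .$$

Condition (4) implies $|\omega|\le\Omega$ and $-v\beta\in[-T,\Omega]$. For $t\in[k,k+1]$ we have $\varphi(a-te)\le C(\varphi(a-ke)+\varphi(a-(k+1)e))$. Apply this to both densities, and integrate over $b$ and $v$. The result is at most
$$CT^5e^{\Omega^2}\max_{k\text{ admissible}}E\big[(1+|\Pi(g+ke)|)\,\mathbf 1\{\Pi(g+ke)\in\mathcal E\}\big].$$
Since $|\Pi(g+ke)|\le|\Pi g|+T+1$, Cauchy–Schwarz finishes the proof. ∎

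### B. Nondegeneracy of the atoms

From now on $a=g+ke$, with $k$ admissible. We call an event *very likely* if it fails with probability at most $e^{-cL}$ for large $n$, uniformly in $k$. Here $c$ may depend on fixed parameters. By Proposition 4.2, very likely scale-invariant properties of $\Pi a$ pass to the game.

Even moments are nonnegative, so $\Pr(a\in\mathcal M)\le2^{-\lfloor n/2\rfloor}$. If $a\notin\mathcal M$, every measure representing $\Pi a$ is supported on the zeros of the nonzero polynomial $\langle a^\circ,\gamma(x)\rangle$. The representation $\Pi a=\sum m_iu(s_i)$, with $m_i>0$, is therefore unique.

We call the $s_i$ *atoms* and the $m_i$ their *masses*. Let $N(\mathcal W)$ count the atoms in a set $\mathcal W$ of windows, and let $N$ be their total number. Both are set to zero if $a\in\mathcal M$.

These counts are not continuous functions of $\Pi a$, since atoms can merge or disappear. The next two lemmas show that few atoms are close to doing so.

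*Lemma 4.3:* For every $\mathcal W$ and $t>0$, with probability at least $1-2e^{-t}$,
$$N(\mathcal W)\le C(|\mathcal W|+t+L^{0.8}).$$

*Proof:* Fix the number of interior atoms and which endpoints are atoms. Write $a=\sum c_i\gamma(x_i)+a^\circ$. The vector $a^\circ$ is orthogonal to all $\gamma(x_i)$, and to $\gamma'(x_i)$ for interior $x_i$. These vectors are independent by Hermite interpolation; let $\Gamma$ be their Gram matrix.

Use the weights $c_i$, the ordered interior positions and $a^\circ$ as coordinates. Pair $da$ with the above vectors and differentiate the orthogonality relations. This gives the Jacobian
$$(\det\Gamma)^{-1/2}\det\big(\Gamma\operatorname{diag}(I,(c_i))+\operatorname{diag}(0,(H_i))\big),$$
where the second diagonal blocks run over interior atoms and $H_i=-\langle a^\circ,\gamma''(x_i)\rangle\ge0$. Expanded in principal minors of $\Gamma$, it is a polynomial in the $c_i$ with nonnegative coefficients.

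Now double the weights of the atoms in $\mathcal W$. This is an injective map $a\mapsto a+\xi$, where $\xi=\sum_{s_i\in\mathcal W}m_iu(s_i)$. By the preceding formula it expands volume by at least $2^{N(\mathcal W)}$. Hence
$$E\big[2^{N(\mathcal W)}e^{-\langle g,\xi\rangle-|\xi|^2/2};\ a\notin\mathcal M\big]\le1 .$$
By (3), $\langle g,\xi\rangle+|\xi|^2/2\le C\sum_{\mathcal W}M_w^2+CL^{0.8}$. Markov's inequality and Lemma 2.2(iv) conclude the proof. ∎

Together with (3), this shows that very likely $N$, $\sum m_i$ and $\sum_wm(w)^2$ are all at most $C_0L$, for an absolute constant $C_0$.

For $\delta\le1/2$, there are at most $e^{C\delta\log(1/\delta)L}$ sets of at most $\delta L$ windows. So for every $\varepsilon>0$, a union bound gives $\delta>0$ such that very likely
$$N(\mathcal W)\le\varepsilon L\quad\text{for all }\mathcal W\text{ with }|\mathcal W|\le\delta L. \tag{6}$$

The *core* consists of the windows contained in $\{L^{0.7}\le|s|\le L/2-L^{0.7}\}$. An atom $s$ is *$\eta$-good* if it lies in the core, has mass at least $\eta$, and no core atom lies in $(s-\eta,s)$.

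*Lemma 4.4:* For every $\varepsilon>0$ there is $\eta\in(0,1)$ such that, very likely, all but $5\varepsilon L$ atoms are $\eta$-good.

*Proof:* Each interior atom contributes two parameters and imposes two equations. We show by a union bound that these equations are unlikely to have a solution with many small parameters.

Take $\delta$ from (6) and $K=\lceil2C_0/\delta\rceil$. Call an atom *regular* if it lies in a core window with at most $K$ atoms. By (6), very likely all but $\varepsilon L$ atoms are regular. Below, $C_K$ does not depend on $\eta$.

*Rounding.* Let $1/\eta$ be an integer. Round the positions and masses of the core atoms down to multiples of $\eta$, obtaining a list $(s_i',m_i')$. Put $\xi'=\sum m_i'u(s_i')$. Rounding preserves windows, so the list determines which atoms are regular.

Split the rounded regular atoms into maximal chains with consecutive gaps less than $1/(2K)$. A chain has at most $2K$ atoms, since $2K+1$ consecutive ones would lie in two windows.

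For each chain, list every atom twice as nodes $t_1,t_2,\dots$, and take the divided differences $f[t_1],f[t_1,t_2],\dots$. Let $D'f$ be the vector of all these numbers, over all chains. Define $Df$ in the same way with the unrounded nodes. Regular atoms are zeros of $Y_{a^\circ}$ of order at least two, so $DY_{a^\circ}=0$.

*The rounded equations.* Put $\|f\|=\sum_{w\text{ in the core}}\max_{j\le4K}\sup_w|f^{(j)}|$. The integral formula for divided differences gives
$$|D'f|_1\le C_K\|f\|,\qquad|(D'-D)f|_1\le C_K\eta\|f\| .$$
Lemma 2.2(ii) and the Gram matrix argument of Lemma 2.2(iv) give $\|Y_\xi\|\le C_K\sqrt L\,|\xi|$. Lemma 2.2(ii) also gives $\|Y_{u(t)}\|+\|Y_{u'(t)}\|\le C_K$ for $t$ in the core.

Now $E\|Y_g\|\le C_KL$, so by concentration $\|Y_g\|\le C_KL$ is very likely. Also $\|Y_{ke}\|\le1$, because $Y_e=\operatorname{sech}$ on the core, and $|\Pi a|\le C\sqrt L$. Hence $\|Y_{a^\circ}\|\le C_KL$.

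Only $o(L)$ windows lie outside the core. By (3) and Lemma 2.2(iv), their contribution to $\Pi a$ very likely has norm at most $\eta\sqrt L$. Then $\|Y_{\Pi a}-Y_{\xi'}\|\le C_K\eta L$, and therefore
$$|D'Y_g+D'Y_{ke-\xi'}|_1\le C_K\eta L. \tag{7}$$

*The probability of (7) for a fixed list.* Suppose the list has $N'\le C_0L$ atoms, of which at most $\varepsilon L$ are irregular. Then $D'Y_g$ is Gaussian of dimension $p\ge2N'-2\varepsilon L$.

Cauchy's determinant formula reads $\det[\operatorname{sech}(t_i-t_j)]=\prod_{i<j}\tanh^2(t_i-t_j)$. For the kernel $\operatorname{sech}$, the covariance determinant of the divided differences is thus
$$\prod_{\substack{i<j\\\text{same chain}}}\frac{\tanh^2(t_i-t_j)}{(t_i-t_j)^2}\prod_{\substack{i<j\\\text{different chains}}}\tanh^2(t_i-t_j),$$
extended by continuity to repeated nodes. This is at least $e^{-C_KL}$, since chains are $1/(2K)$ apart and each window has at most $2K$ nodes.

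The true covariance has order $O(L)$, and its bounded entries differ from these by $O(e^{-L^3})$. Its determinant therefore satisfies a bound of the same form. The $\ell^1$ ball in (7) has volume $(2C_K\eta L)^p/p!\le\eta^pe^{2C_KL}$. Hence (7) has probability at most $e^{C_KL}\eta^{2N'-2\varepsilon L}$.

*Counting lists.* Encode a list by its masses and successive gaps, starting from $-h$, in units of $\eta$. These are $2N'$ nonnegative integers with sum at most $CL/\eta$. If at least $3\varepsilon L$ core atoms are not good, then at least $3\varepsilon L$ of the integers are $0$ or $1$.

Choose those entries first. For the others use $\binom{R+j}{j}\le\eta^{-j}e^{\eta(R+j)}$, which bounds the number of $j$-tuples with sum at most $R$. This gives at most $e^{CL}\eta^{-2N'+3\varepsilon L}$ lists.

Summing over lists and over $N'$, the total probability is at most $e^{C_KL}\eta^{\varepsilon L}$. This is below $e^{-L}$ for small $\eta$. At most $\varepsilon L$ atoms lie outside the core, so the lemma follows. ∎

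### C. Counting the atoms

*Proposition 4.5:* There is $\kappa\in[\theta/2,\theta]$ such that, for every $\varepsilon>0$ and every deterministic block $J=J(n)$, very likely $\big|N(J)-\kappa|J|\big|\le\varepsilon L$.

*Proof:* By (6), we may assume that $J$ lies in $|s|\le L/2-3\log L$. We approximate $N(J)$ by a Lipschitz function of $g$ and then compute its mean.

Take $\eta$ from Lemma 4.4, and let $\chi(y)=\min(1,|y|/\eta)$. Let $m_0$ be the restriction of $\sum m_i\delta_{s_i}$ to the bulk. Up to $O(1)$, the number
$$\eta^{-1}\int_J\chi\big((\mathbf 1_{[0,\eta]}*m_0)(t)\big)\,dt$$
lies between the number of good atoms in $J$ and $N(J)$.

The Fourier transform of $\operatorname{sech}$ has no zeros. By Wiener's theorem, some continuous compactly supported $\psi$ satisfies $\|\psi*\operatorname{sech}-\mathbf 1_{[0,\eta]}\|_{L^1}\le\varepsilon\eta^2$. Define
$$\Phi_J(\xi)=\eta^{-1}\int_J\chi\big((\psi*Y_\xi)(t)\big)\,dt .$$
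Very likely the total mass is at most $C_0L$, and the mass outside the bulk is $O(\sqrt{L\log L})$. Lemma 2.2 then shows that $Y_{\Pi a}-\operatorname{sech}*m_0$ has $L^1$ norm $o(L)$ on the bulk. So very likely
$$|N(J)-\Phi_J(\Pi a)|\le(C_0+6)\varepsilon L .$$

In the next estimates, constants may depend on $\eta$ and $\psi$. By Lemma 2.2(iv), $\Phi_J$ is $C\sqrt L$-Lipschitz. Hence $\Phi_J(\Pi a)$ is very likely within $\varepsilon L$ of its mean.

We first remove the shift $k$ from this mean. If $k\ge0$, then $|\Pi a-\Pi g|\le\Omega+1$. If $k<0$, put $\ell=\lceil L^{0.6}\rceil$ and $\xi=\Pi_{\mathcal M_\ell}g$. Then
$$F_g(\Pi a)\ge F_a(\Pi a)\ge F_a(\xi)=|\xi|^2+2k\langle e,\xi\rangle .$$
By (2), (3) and Lemma 2.3,
$$E|\Pi a-\Pi g|^2\le C\ell+C|k|e^{-\ell}=O(L^{0.6}).$$
In both cases $E\Phi_J(\Pi a)=E\Phi_J(\Pi g)+o(L)$.

Next, partition all windows, compatibly with $J$, into bulk blocks of length $B$ and $O(B+\log L)$ single windows. Let $q$ be the number of parts. By Lemma 2.3, replacing $\Pi g$ with $\sum\Pi_{B_i}g$ changes the mean by $O(\sqrt{Lq})$. By (3) and Lemma 2.2(i), dropping the influence of each block on the others costs $O(q)$. Thus
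$$E\Phi_J(\Pi g)=\sum_{B_i\subset J}E\Phi_{B_i}(\Pi_{B_i}g)+O(L/\sqrt B)+o(L).$$
By the local limit, the terms for blocks of length $B$ converge uniformly to a common constant. Letting $B\to\infty$ as in Lemma 2.4, we get $E\Phi_J(\Pi g)=\kappa_\varepsilon|J|+o(L)$, with $\kappa_\varepsilon$ independent of $J$.

So very likely $\big|N(J)-\kappa_\varepsilon|J|\big|\le(C_0+8)\varepsilon L$. Taking $|J|\sim L$ shows that $\kappa_\varepsilon$ is Cauchy as $\varepsilon\to0$. Its limit $\kappa$ has the stated concentration property.

It remains to bound $\kappa$. Take $k=0$. Integration by parts gives $E\operatorname{tr}D\Pi(g)=E|\Pi g|^2=(\theta+o(1))L$. For almost every $g\notin\mathcal M$,
$$N\le\operatorname{tr}D\Pi(g)\le2N.$$
Indeed, $D\Pi(g)$ fixes each $u(s_i)$, and its rank is at most $2N$ because the moment vectors with $N$ atoms form a semialgebraic set of dimension at most $2N$. The event $g\in\mathcal M$ contributes $o(1)$ to the expected trace. The tail bound of Lemma 4.3 gives $EN/L\to\kappa$, and hence $\theta/2\le\kappa\le\theta$. ∎

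We can now state the result on strategies.

*Theorem 4.6:* Consider the Gaussian game (1), and fix $\varepsilon>0$ and $0\le\lambda_1<\lambda_2\le1$. With probability tending to one as $n\to\infty$, every optimal strategy of either player has the following properties.

(a) It is finitely supported, and its number of atoms is within $\varepsilon\log n$ of $\kappa\log n$.

(b) Its number of atoms $x$ with $n^{-\lambda_2}\le1-x\le n^{-\lambda_1}$ is within $\varepsilon\log n$ of $\frac\kappa2(\lambda_2-\lambda_1)\log n$. The same holds with $1+x$ in place of $1-x$.

*Proof:* Under $x=\tanh s$, the first range in (b) becomes an interval with endpoints $\lambda_iL/2+O(1)$, and the second is its mirror image. Let $\mathcal E$ consist of the nonzero vectors of $\mathcal M$ that are interior, or whose unique representing measure violates (a) or (b). By Proposition 4.5 and (6), very likely $\Pi a\notin\mathcal E$.

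By Lemma 4.1 and Proposition 4.2, Player 1 has an optimal vector in $\mathcal E$ with probability at most $o(1)+e^{CL^{0.8}-cL}$. Player 2 is handled by symmetry. ∎

*Remark 4.7:* A Hankel moment matrix has rank equal to the number of atoms, provided this number does not exceed its order. So for the game (1), the optimal moment matrices in the semidefinite program of [16], which have order about $n/2$, have rank $(\kappa+o(1))\log n$ in probability.

## V. CONCLUSIONS AND FUTURE WORK

With independent standard Gaussian coefficients and equal degrees, polynomial games admit a simple asymptotic description. The players use logarithmically many actions, spread evenly over the scales between $1/n$ and $1$ near the endpoints, and the signed logarithm of the value is Gaussian. Both features differ sharply from those of random matrix games.

We have not evaluated $\kappa$ or $\sigma$, and we have not treated unequal degrees or non-Gaussian coefficients. Lemma 3.1 and the change of variables in Proposition 4.2 use no special property of the moment cone. They may therefore also be useful for other Gaussian separable games, such as trigonometric games or games in several variables.

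## REFERENCES

[1] D. Amelunxen and P. Bürgisser. Intrinsic volumes of symmetric cones and applications in convex programming. *Math. Program.*, 149:105–130, 2015.

[2] D. Amelunxen and M. Lotz. Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016, 2014.

[3] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3(3):224–294, 2014.

[4] J. Berg and A. Engel. Matrix games, mixed strategies, and statistical mechanics. *Phys. Rev. Lett.*, 81:4999–5002, 1998.

[5] F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. *Games Econom. Behav.*, 104:674–680, 2017.

[6] R. Cosson and L. Massoulié. The value of random zero-sum games. arXiv:2601.07759, 2026.

[7] T. M. Cover. The probability that a random game is unfair. *Ann. Math. Statist.*, 37:1796–1799, 1966.

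[8] A. Dembo, B. Poonen, Q.-M. Shao, and O. Zeitouni. Random polynomials having few or no real zeros. *J. Amer. Math. Soc.*, 15:857–892, 2002.

[9] M. Dresher, S. Karlin, and L. S. Shapley. Polynomial games. In *Contributions to the Theory of Games*, Annals of Mathematics Studies 24, pages 161–180. Princeton University Press, 1950.

[10] D. Gale and O. Gross. A note on polynomial and separable games. *Pacific J. Math.*, 8:735–741, 1958.

[11] L. Goldstein, I. Nourdin, and G. Peccati. Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.*, 27(1):1–47, 2017.

[12] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

[13] M. Kac. On the average number of real roots of a random algebraic equation. *Bull. Amer. Math. Soc.*, 49:314–320, 1943.

[14] S. Karlin. *Mathematical Methods and Theory in Games, Programming and Economics, Vol. II.* Addison-Wesley, 1959.

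[15] M. B. McCoy and J. A. Tropp. From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.*, 51:926–963, 2014.

[16] P. A. Parrilo. Polynomial games and sum of squares optimization. In *Proc. 45th IEEE Conference on Decision and Control*, 2006.

[17] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[18] H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.
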